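# How Many Metrics Do Diverse Few-Shot Tasks Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric-based few-shot learners label a query by a similarity-weighted vote of the support examples. Yu et al. (2018) argued that diverse tasks call for several metrics. However, $K$ encoders can be concatenated into one, and known lower bounds allow this to cost only a factor $K$ in the number of shots. We prove that the cost is exponential. We give tasks in $K$ clusters that $K$ metrics learn from $O(\log K)$ shots, while every single Matching Network stays near chance until $\exp(\Omega(K^{1/3}))$ shots, whatever its encoder. The separation follows from a theorem about all task families. If input frequencies follow Zipf's law and a small fraction of inputs are ambiguous, a metric predicts unseen inputs no better than a fixed quantizer with polylogarithmically many bits. The same holds for $J$ metrics combined with arbitrary support-dependent weights, with a factor $\mathrm{poly}(J)$ more bits. We also prove a converse, and show that the number of bits in the single-metric theorem is optimal.

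## 1 Introduction

Few-shot learning (FSL) uses experience from earlier tasks to learn a new task from a small support set. Metric-based methods store this experience in a similarity function and predict by a weighted vote of the support labels (Vinyals et al., 2016; Snell et al., 2017). Other methods fit a classifier to the support set on top of a shared encoder (Lee et al., 2019).

Yu et al. (2018) studied **diverse** tasks, such as the text classifiers requested by different clients of one service. They cluster the tasks, train one metric per cluster, and fit a weighted combination of the resulting predictors to each new task. Their premise is that no single metric can serve all the clusters.

This premise is not obvious. Suppose each of $K$ clusters is labelled by its own binary feature, and one encoder outputs all $K$ features. If the features are independent, the irrelevant ones average out and the vote is accurate after $O(K)$ shots. A fitted linear head needs only $O(K)$ shots under every input distribution. Lower bounds for kernel methods apply to that head too, so they cannot give more than $\Omega(K)$.

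We show that the irrelevant features need not average out. Under Zipf's law, there are inputs at every scale of rarity that are frequent enough to disturb the vote. The vote is then almost never close, so polling a few support examples reproduces its outcome. The list of examples to poll is a short description of the query that works for all tasks at once. A metric therefore acts as a **quantizer**, and a diverse task family has no good small quantizer.

As far as we know, these are the first superpolynomial lower bounds for Matching Networks, Prototypical Networks and mixtures of Matching Networks on tasks that a linear head learns easily. They place no restriction on width, depth, numerical precision or the amount of meta-training.

## 2 Problem Definition

**Few-Shot Learning.** Let $\mathcal X$ be a finite input space. A task is a distribution on $\mathcal X\times\{\pm1\}$. The learner receives $s$ independent examples $(x'_p,y_p)_{p\le s}$, called shots, and labels a query $x$ by the sign of a score. A zero score is decided by a fair coin.

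**Base Model: Matching Networks.** A *single-metric learner* uses the score

$$\sum_{p=1}^s y_p\,w(x,x'_p), \tag{1}$$

where $w:\mathcal X^2\to\mathbb R$ is arbitrary and may be chosen with full knowledge of the task distribution. A Matching Network with encoder $f$ has $w(x,x')=\exp\langle f(x),f(x')\rangle$.

**Base Model: Multiple Metrics.** A *$J$-metric learner* uses the score

$$\sum_{j=1}^J\alpha_j\Big(d_j(x)+c_j(x)\sum_{p=1}^s y_p\,w_j(x,x'_p)\Big). \tag{2}$$

The numbers $c_j(x)$ and $d_j(x)$ may depend arbitrarily on the query and the unlabelled support set. The weights $\alpha\in\mathbb R^J$ may depend arbitrarily on the labelled support set, and even on the task's true labelling rule, but not on the query.

Taking $c_j$ to be the softmax normalization gives the combination used by Yu et al. (2018), with weights of either sign. A Euclidean Prototypical Network is a case of $J=3$. Its score combines $\sum_p y_p\langle f(x),f(x'_p)\rangle$, $\sum_p\langle f(x),f(x'_p)\rangle$ and $1$, with coefficients that depend on the support set.

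**Zipfian Tasks.** A *task family* consists of any distribution $\mu$ on $\mathcal X$ and any distribution $\mathcal H$ of labelling rules $h:\mathcal X\to\{\pm1\}$. Given a vocabulary size $M$ and a noise level $\eta\in(0,1/2]$, a task is drawn as follows.

1. Draw $h\sim\mathcal H$ and, independently, a vocabulary $a_1,\dots,a_M$ i.i.d. from $\mu$.
2. Declare each rank $i$ *ambiguous* independently with probability $\eta$. Give each ambiguous rank an independent label probability, uniform on $[0,1]$.
3. To draw an example, pick rank $i$ with probability $1/(iH)$, where $H=\sum_{i\le M}1/i$. The input is $a_i$. Its label is drawn using the label probability if $i$ is ambiguous, and is $h(a_i)$ otherwise.

Thus each client has its own frequent utterances, and a few of them are unreliable. We assume $2\le s\le M$ throughout.

The *fresh error* $\mathrm{err}$ is the probability of mispredicting $h(x)$ on an independent $x\sim\mu$. It controls the usual test error, where the query comes from the task. The probability that such a query has a rank already in the support set is at most

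$$\sum_{i\le M}\frac{\min(1,s/i)}{iH}\le\frac{2+\ln s}{\ln M}.$$

Otherwise its input is a new draw from $\mu$. Hence

$$\text{test error}\ \ge\ (1-\eta)\,\mathrm{err}+\frac\eta2-\frac{2+\ln s}{\ln M}. \tag{3}$$

**Quantizers.** The *quantization error* of a task family with $b$ bits is

$$\mathrm{qe}(b)=\min_{\phi}\ \mathbb E_{h\sim\mathcal H}\ \min_{g}\ \Pr_{x\sim\mu}\big[g(\phi(x))\ne h(x)\big].$$

Here $\phi$ partitions $\mathcal X$ into at most $2^b$ cells and is shared by all tasks. The labelling $g$ of the cells is chosen separately for each task.

## 3 Methodology

We convert every metric-based learner into a quantizer, and every quantizer back into a metric. Constants written $C$ or $c$ in the main text depend only on $\varepsilon$ and $\eta$. Proofs are in the appendices.

### 3.1 From a Single Metric to a Quantizer

**Theorem 1.** *For every $\varepsilon>0$, every task family and every single-metric learner,*

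$$\mathrm{err}\ \ge\ \mathrm{qe}\big(C\log^2M\,\log s\big)-\varepsilon .$$

The following heuristic explains the bound. Suppose $w(x,\cdot)$ gives weight one to a region of mass $1/r$. The most frequent vocabulary item in that region has rank about $r$, and it casts at least about a $1/\log M$ share of the region's votes, whatever $r$ is. Ambiguous items of comparable frequency keep the vote away from a tie by a similar amount. Polling $O(\log^2M)$ support examples therefore finds the winner, and naming each takes $\log s$ bits. The proof treats all scales together.

### 3.2 From Multiple Metrics to a Quantizer

**Theorem 2.** *For every $\varepsilon>0$, every task family and every $J$-metric learner,*

$$\mathrm{err}\ \ge\ \mathrm{qe}\big(CJ^6\log^8(JM)\big)-\varepsilon .$$

The argument above fails here because $\alpha$ is chosen after the noise is seen. Two metrics can share a large noisy component that $\alpha$ cancels exactly, which makes every vote close.

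We therefore draw about $J\log(JM)$ *reference queries*. Their scores do not depend on the real query, so they need not be encoded. We subtract the part of the query's score that they explain, and poll only for the remainder. The main step is Lemma C.1: for all $\alpha$ simultaneously, few queries are close to a tie relative to this remainder.

**Remark: Probabilities versus Decisions.** Suppose $\alpha$ is a convex combination of Matching Networks and the predicted label is *sampled* from the mixture. Then a bound is immediate. Sampling one attended example per network gives a quantizer with $J\lceil\log_2s\rceil$ bits. Theorems 1 and 2 concern the most probable label, which can be correct even when its probability is barely above $1/2$.

### 3.3 From Quantizers to Metrics

**Proposition 3.** *Let $\phi_1,\dots,\phi_J$ be quantizers with $b$ bits each. There are $J$ Matching Networks with the following property on every task. The network with the fewest support errors has expected test error at most*

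$$\min_{j,g}\ \Pr\big[g(\phi_j(x))\ne y\big]+\sqrt{\frac{2^b+\ln J}{2s}} .$$

**Remark: A Characterization.** Take $M=\lceil s^{1/\varepsilon}\rceil$ and $s\ge8/\varepsilon^2$. By Theorem 1, Eq. (3) and Proposition 3, the best single-metric test error lies between

$$\mathrm{qe}(C\log^3s)-3\varepsilon\qquad\text{and}\qquad\mathrm{qe}\big(\lfloor\log_2(\varepsilon^2s)\rfloor\big)+\eta+\varepsilon .$$

So for every task family, up to this slack in the error, the logarithm of the number of shots needed is polynomially related to the number of bits needed to quantize the inputs.

## 4 Tasks

We apply the theorems to two families. In both, $\mu$ is uniform on $\mathcal X=\{\pm1\}^K$.

### 4.1 Tasks in $K$ Clusters

The cluster $k$ is uniform on $\{1,\dots,K\}$, and $h(x)=x_k$. Each cluster is served by the one-dimensional encoder $x\mapsto x_k$. Appendix D shows that

$$\mathrm{qe}(b)\ge\tfrac12-\sqrt{b/K}. \tag{4}$$

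### 4.2 Linear Tasks

Here $h(x)=\mathrm{sgn}\langle v,x\rangle$ for a standard Gaussian vector $v$, so all tasks are linear heads on one known representation. Appendix D shows that

$$\mathrm{qe}(b)\ge\tfrac12-\big((b+1)/K\big)^{1/4}. \tag{5}$$

## 5 Results

### 5.1 Main Separations

**Corollary 4.** *Suppose a learner has fresh error at most $1/2-\varepsilon$ on either family of Section 4.*

*(a) If it is a single-metric learner, then $\log s\,\log^2M\ge cK$.*

*(b) If it is a $J$-metric learner, then $J^6\log^8(JM)\ge cK$.*

*(c) If it divides the $K$ clusters of Section 4.1 into $J$ groups, uses one metric per group, and is told the task's group, then $J\log s\,\log^2M\ge cK$.*

To obtain a bound on the shots alone, take $\ln M=c'K^{1/3}$ for a small constant $c'$. By (a) and Eq. (3), for large $K$ every single metric has test error at least $1/2-2\varepsilon$ whenever $s\le M^{\varepsilon/2}$. The other lower bounds in Table 1 follow in the same way.

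| Learner | Shots that suffice | Shots needed, for the worst $M$ |
|---|---|---|
| $K$ metrics | $O(\log K)$ | |
| One encoder and a fitted linear head | $O(K)$ | |
| One metric | $O(2^K)$ | $\exp\Omega(K^{1/3})$ |
| $J\le cK$ metrics, one per group | $O(2^{\lceil K/J\rceil}+\log J)$ | $\exp\Omega\big((K/J)^{1/3}\big)$ |
| $J\le K^{1/7}$ metrics, arbitrary weights | $O(2^{\lceil K/J\rceil}+\log J)$ | $\exp\Omega\big((K/J^6)^{1/8}\big)$ |

*Table 1: Tasks in $K$ clusters, with $\varepsilon$ and $\eta$ fixed. The upper bounds give test error at most $\eta/2+\varepsilon$. The lower bounds apply to any test error bounded away from $1/2$.*

The upper bounds for metrics come from Proposition 3, with each $\phi_j$ reading a block of at most $\lceil K/J\rceil$ coordinates. The bound for the fitted head is the standard VC bound for empirical risk minimization.

### 5.2 Analysis

**Effect of the vocabulary size.** The condition in Corollary 4(a) is the true threshold, and an ordinary Matching Network attains it.

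**Theorem 5.** *Consider the tasks in $K\ge2$ clusters. If $K^C\le s\le M$ and $\log s\,\log^2M\ge CK$, then the Matching Network whose encoder is a suitable multiple of the identity has fresh error at most $\varepsilon$.*

Together with Eq. (4), this shows that the number of bits in Theorem 1 is optimal up to the constant.

**Effect of the number of clusters.** Theorem 5 can be applied within each group. For $s\ge K^C$, it shows that the number of groups needed in Corollary 4(c) is

$$\Theta\Big(1+\frac{K}{\log s\,\log^2M}\Big).$$

When $s$ and $M$ are polynomial in $K$, one metric can serve only polylogarithmically many clusters.

**Effect of the prediction rule.** A single encoder can hold all the information needed, as the fitted head shows. What fails is the vote, in which the relative weight of two support examples under a metric does not depend on the other support examples. Methods that let support examples interact before voting are outside Eq. (2). These include fitting a head, whitening the support set and removing duplicates.

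## 6 Related Work

**Few-Shot Learning.** Baxter (1997) derived a canonical distortion measure from a distribution of tasks and related it to optimal quantization. Proposition 3 is a routine statement in that spirit. Theorems 1 and 2 supply the converse direction, for arbitrary similarities. The vote (1) also appears in the work of Balcan et al. (2008), who contrast it with the more general option of fitting weights on the support examples.

The closest lower bounds use dimension or margin (Ben-David et al., 2002; Warmuth and Vishwanathan, 2005; Kamath et al., 2020). They give $\Omega(K)$ shots on the tasks of Section 4.1. Dagan and Feldman (2020) prove exponential bounds for learning large-margin halfspaces with non-adaptive statistical queries. Such bounds cannot apply to our clustered tasks, which $K$ non-adaptive queries solve. Communication arguments have also been used against one-layer attention with bounded width and precision (Sanford et al., 2023). We bound neither.

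**Task Clustering.** Kong et al. (2020), Herbster et al. (2020) and Deng and Qiao (2024) study the cost of discovering hidden task clusters. Aliakbarpour et al. (2024) study the cost of discovering a shared representation. Our bounds remain in force when this structure is given for free.

**Techniques.** Lemma A.1 is the covering argument behind the one-way protocols of Kremer et al. (1999). The role of the weights $1/i$ is related to Cauchy sketches (Indyk, 2006) and precision sampling (Andoni et al., 2011). The exchangeability bound on leverage scores in Appendix C follows an idea of Cohen et al. (2015).

## 7 Conclusion

On Zipfian tasks with a little ambiguity, a learned metric is no more powerful than a quantizer with polylogarithmically many bits. This proves the premise of multi-metric few-shot learning: replacing $K$ metrics by one can raise the number of shots from $O(\log K)$ to $\exp(\Omega(K^{1/3}))$.

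Three questions remain open. With arbitrary weights and polynomial $M$, we show that $K^{1/6-o(1)}$ metrics are needed, and the truth may be nearly $K$. Over all input distributions, the single-metric exponent lies between $1/3$ and $1$. Finally, our proofs need $\eta>0$.

## Appendix A: Sparse Scores and Polling

Fix $\varepsilon\in(0,1/2)$. We prove Theorems 1 and 2 with a loss of $10\varepsilon$, which suffices after rescaling.

Let $R$ collect all randomness other than the fresh query $x$ and the rule $h$. It includes the vocabulary, the ambiguity flags, the sequence of support ranks, the labels of ambiguous examples and all auxiliary coins. Then $x$, $h$ and $R$ are independent. The unlabelled support set is a function of $R$, and the labelled one is a function of $(h,R)$.

Let $N_i$ be the number of support examples of rank $i$, and let $z_i$ be the sum of their labels. Put $\lambda=s/H$, so that $\mathbb EN_i=\lambda/i$. A binomial variable with a uniform success probability is uniform, which gives the following fact.

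> **(U)** Given $h$, the vocabulary, the flags and the support ranks, the $z_i$ of the ambiguous ranks are independent and uniform on $\{-N_i,-N_i+2,\dots,N_i\}$.

**Lemma A.1.** *Let $u(x,R)\in\mathbb R^D$ have at most $d$ nonzero entries, and let $v(h,R)\in\mathbb R^D$. The score $\langle u,v\rangle$ has fresh error at least $\mathrm{qe}(b)-\varepsilon$, where $b=O(d\log(D/\varepsilon))$.*

*Proof.* Fix $R$, including the tie-breaking coin. Each $x$ defines a binary function of $h$, namely its prediction. For $u$ supported on a fixed set of $d$ coordinates, these functions are homogeneous halfspaces in $v(h,R)$, so they have VC dimension at most $d$.

Under any distribution, such a class has an $\varepsilon$-cover of size at most $e(d+1)(2e/\varepsilon)^d$ (Haussler, 1995). Take these covers under $\mathcal H$, for each of the at most $D^d$ coordinate sets. Let $\phi(x)$ be an element of their union within $\varepsilon$ of the function defined by $x$. For each $h$, label a cell by the value of its cover element at $h$. This quantizer errs with probability at most $\varepsilon$ more than the score. Averaging over $R$ completes the proof. ∎

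Next we define the poll. Let $Q\ge16\ln(M/\varepsilon)$ and suppose $\lambda\ge Q$. Let $I$ be the power of two in $[\lambda/Q,2\lambda/Q)$, so that $1\le I\le M$. Let $G$ be the event that $N_i\ge\lambda/(2i)$ for all $i\le I$. By the Chernoff bound,

$$\Pr[G^c]\le Ie^{-\lambda/(8I)}\le Me^{-Q/16}\le\varepsilon . \tag{6}$$

On $G$ we have $N_i\ge Q/4$ for all $i\le I$.

Given *sizes* $r_i\in[0,\infty]$, keep rank $i$ independently with probability

$$q_i=\min(1,\,QN_ir_i/\lambda),$$

where $0\cdot\infty=0$. Set $\tilde z_i=z_i/q_i$ if rank $i$ is kept, and $\tilde z_i=0$ otherwise.

**Lemma A.2.** *Suppose the sizes are independent of the counts and $\mathbb E\min(I,r_i)\le V$ for every $i$.*

*(a) The expected number of kept ranks is at most $QVH$.*

*(b) Let $\beta_i$ and $\rho\ge0$ be determined before the polling coins. Suppose that on $G$ we have $|\beta_i|\le\rho r_i/\lambda$ whenever $r_i<\infty$. Then for $\delta>0$,*

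$$\Pr\Big[G,\ \Big|\sum_i(\tilde z_i-z_i)\beta_i\Big|>\delta\rho\Big]\le\frac{VH}{Q\delta^2}.$$

*Proof.* Since $N_i$ is an integer, $q_i\le N_i\min(1,Qr_i/\lambda)$. Since $\lambda\le QI$, it follows that

$$\mathbb Eq_i\le i^{-1}\,\mathbb E\min(\lambda,Qr_i)\le QV/i.$$

Summing over $i$ gives (a).

For (b), condition on everything except the polling coins, and assume $G$. Ranks with $q_i\in\{0,1\}$ contribute zero. Every other rank contributes an independent centred term with variance at most $N_i^2\beta_i^2/q_i\le\rho^2q_i/Q^2$. If $\rho=0$, the sum vanishes. Otherwise Chebyshev's inequality bounds the conditional probability by $\sum_iq_i/(Q\delta)^2$. Now apply (a). ∎

## Appendix B: Proof of Theorem 1

Set

$$\nu=\eta^{-1}\ln(1/\varepsilon),\qquad V=1+\nu,\qquad Q=16VH/\varepsilon^3,\qquad d=\lceil QVH/\varepsilon\rceil.$$

Then $Q\ge16\ln(M/\varepsilon)$ and $d\le C\log^2M$. The score is $\sum_iz_i\beta_i$ with $\beta_i=w(x,a_i)$. If $\lambda<Q$, then $s<d$ and Lemma A.1 applies directly. So assume $\lambda\ge Q$.

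Fix $x$. The $\beta_i$ are then i.i.d. Define the nonincreasing function

$$\psi(\tau)=\sum_{i\le I}\Pr\big[|\beta_i|\ge i\tau\big],\qquad\tau>0 .$$

*Case 1: $\psi(\tau)\le\nu$ for all $\tau$.* Letting $\tau\to0$ gives $I\Pr[\beta_1\ne0]\le\nu$. Set $r_i=\infty$ if $\beta_i\ne0$, and $r_i=0$ otherwise. Then $\mathbb E\min(I,r_i)\le V$, and the polled score $\sum_i\tilde z_i\beta_i$ equals the true score.

*Case 2: otherwise.* Since $\psi$ vanishes for large $\tau$, we can choose $\tau$ with $\psi(\tau)\le\nu<\psi(\tau/2)$. Set $r_i=|\beta_i|/\tau$ and $\rho=\lambda\tau$. Then $\mathbb E\min(I,r_i)\le1+\psi(\tau)\le V$. By Lemma A.2(b), the probability that $G$ holds and the polling error exceeds $\varepsilon\rho$ is at most $\varepsilon$.

It remains to show that the true score is rarely this small. With probability at least $1-e^{-\eta\psi(\tau/2)}\ge1-\varepsilon$, some ambiguous rank $i\le I$ has $|\beta_i|\ge i\tau/2$. Take the first such rank. On $G$ it satisfies $N_i|\beta_i|\ge\rho/4$.

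Condition as in (U), and also on all the other label sums. The score is then uniform on $N_i+1$ points spaced $2|\beta_i|$ apart. It lies in $[-\varepsilon\rho,\varepsilon\rho]$ with probability at most

$$\frac{\varepsilon\rho/|\beta_i|+1}{N_i+1}\le4\varepsilon+\frac4Q\le5\varepsilon .$$

Including Eq. (6), the polled and true predictions differ with probability at most $8\varepsilon$.

In both cases, Lemma A.2(a) and Markov's inequality show that more than $d$ ranks are kept with probability at most $\varepsilon$. Index coordinates by the at most $s$ ranks in the support set. Put $v_i=z_i$. Put $u_i=\beta_i/q_i$ for kept ranks and $u_i=0$ otherwise, and replace $u$ by zero if more than $d$ ranks are kept.

The vector $u$ depends only on $(x,R)$, and $v$ only on $(h,R)$. Lemma A.1 gives $\mathrm{err}\ge\mathrm{qe}(b)-10\varepsilon$, with $b=O(d\log(s/\varepsilon))\le C\log^2M\log s$. ∎

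## Appendix C: Proof of Theorem 2

We use two published results.

* **Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). Any $p$ real polynomials of degree at most $\Delta\ge1$ in $J$ variables realize at most $(8e\Delta p)^J$ sign patterns in $\{-,0,+\}^p$.
* **Small balls** (Rudelson and Vershynin, 2015). There is an absolute constant $C_0\ge1$ with the following property. Let $\xi$ have independent coordinates, each giving mass at most $p$ to every closed interval of length $2\kappa$. If $P$ is an orthogonal projection of rank $t$, then $\Pr[\|P\xi-u\|\le\kappa\sqrt t]\le(C_0p)^t$ for every $u$.

Set

$$\kappa=\frac{\varepsilon}{8eC_0},\qquad t=\big\lceil C_1J\ln(JM/\varepsilon)\big\rceil,\qquad n=\lceil t/\varepsilon\rceil,\qquad\delta=\frac{\kappa}{2\sqrt t},$$

where $C_1$ is a large absolute constant.

**Lemma C.1.** *Let $|A|\le M$. Let $\xi\in[-1,1]^A$ have independent coordinates, each giving mass at most $2\kappa$ to every closed interval of length $2\kappa$. For $l\le n$, let $f_l:\mathbb R^J\to\mathbb R^A$ and $b_l:\mathbb R^J\to\mathbb R$ be linear. Let $W_l$ be a subspace containing the range of $f_{l'}$ for every $l'\ne l$, and put $\rho_l(\alpha)=\mathrm{dist}(f_l(\alpha),W_l)$. Call $l$ tight for $\alpha$ if*

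$$\rho_l(\alpha)>0\quad\text{and}\quad|\langle f_l(\alpha),\xi\rangle+b_l(\alpha)|\le\delta\rho_l(\alpha).$$

*With probability at least $1-\varepsilon$, every $\alpha\in\mathbb R^J$ has fewer than $t$ tight indices.*

*Proof.* Fix a set $L$ of $t$ indices, and consider those $\alpha$ with $\rho_l(\alpha)>0$ for all $l\in L$.

Let $e_l$ be the unit vector along the component of $f_l(\alpha)$ orthogonal to $W_l$. Then $\langle f_l(\alpha),e_l\rangle=\rho_l(\alpha)$, and $\langle f_{l'}(\alpha),e_l\rangle=0$ for $l'\ne l$. So the vectors $f_l(\alpha)$, $l\in L$, are linearly independent, and in particular $t\le M$. The affine space

$$E_\alpha=\{\zeta:\ \langle f_l(\alpha),\zeta\rangle+b_l(\alpha)=0\text{ for all }l\in L\}$$

has codimension $t$ and contains the point

$$\xi-\sum_{l\in L}\frac{\langle f_l(\alpha),\xi\rangle+b_l(\alpha)}{\rho_l(\alpha)}\,e_l .$$

If every $l\in L$ is tight, it follows that $\mathrm{dist}(\xi,E_\alpha)\le t\delta=\kappa\sqrt t/2$.

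Let $\Phi$ be the matrix with rows $f_l(\alpha)$, $l\in L$, and let $\mathbf b=(b_l(\alpha))_{l\in L}$. Then $\mathrm{dist}(\xi,E_\alpha)=\|P_\alpha\xi-u_\alpha\|$, where

$$P_\alpha=\Phi^\top(\Phi\Phi^\top)^{-1}\Phi,\qquad u_\alpha=-\Phi^\top(\Phi\Phi^\top)^{-1}\mathbf b .$$

Tightness forces $\|u_\alpha\|\le2M$, so we restrict attention to such $\alpha$. Every entry of $P_\alpha$ and $u_\alpha$ then lies in $[-2M,2M]$. Each entry is a ratio of polynomials in $\alpha$ of degree at most $2t$, with positive denominator $\det(\Phi\Phi^\top)$.

Let $\gamma=\kappa/(4M^2)$. Put two values of $\alpha$ in the same class if their entries compare in the same way with every multiple of $\gamma$ in $[-2M-\gamma,2M+\gamma]$. These comparisons are the signs of $O(M^5/\kappa)$ polynomials of degree at most $2t$. So there are at most $(C_2tM^5/\kappa)^J$ classes, for an absolute constant $C_2$. Choose one representative from each class, independently of $\xi$.

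If $\alpha'$ represents $\alpha$, corresponding entries differ by at most $\gamma$. Hence $P_\alpha\xi-u_\alpha$ and $P_{\alpha'}\xi-u_{\alpha'}$ differ in norm by at most $\sqrt M(M+1)\gamma\le\kappa/2$. Tightness of $L$ for $\alpha$ therefore implies

$$\|P_{\alpha'}\xi-u_{\alpha'}\|\le\kappa\sqrt t .$$

By the small-ball bound, this event has probability at most $(2C_0\kappa)^t$.

There are $\binom nt\le(2e/\varepsilon)^t$ sets $L$. A union bound over sets and classes gives a failure probability of at most $2^{-t}(C_2tM^5/\kappa)^J$. This is at most $\varepsilon$ when $C_1$ is large enough. ∎

*Proof of Theorem 2.* Set

$$m=nJ,\qquad V=1+\frac{2m}{\eta}\log_2M,\qquad Q=\frac{4VH}{\varepsilon\delta^2},\qquad d=J\big(1+m+\lceil QVH/\varepsilon\rceil\big).$$

These values satisfy $Q\ge16\ln(M/\varepsilon)$ and $Q\ge4/\kappa$. We also have $t\le CJ\log(JM)$ and $VH\le CJ^2\log^3(JM)$, which give

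$$d\le CJ^6\log^7(JM).$$

If $\lambda<Q$, the score (2) is an inner product with $\alpha\otimes(1,y_1,\dots,y_s)$. This vector has at most $d$ entries, so Lemma A.1 applies directly. Assume from now on that $\lambda\ge Q$.

**Step 1: reference queries.** Add to $R$ a uniform position $\ell\in\{1,\dots,n\}$ and $n-1$ independent draws from $\mu$. Insert the real query at position $\ell$ to obtain a list $x_1,\dots,x_n$ with $x_\ell=x$. The list is i.i.d. and independent of $\ell$. Define

$$F_i=\big(w_j(x_l,a_i)\big)_{l\le n,\ j\le J}\in\mathbb R^m .$$

We call the $J$ coordinates belonging to $x_l$ block $l$. Given the list, the $F_i$ are i.i.d.

Let $A$ be the set of ambiguous ranks that are at most $I$. Define $T:\mathbb R^m\to\mathbb R^A$ by $(T\theta)_i=N_i\langle\theta,F_i\rangle$.

**Step 2: sizes.** For $r\in\{1,2,4,\dots,I\}$, say that rank $i$ is *covered at level $r$* if

$$\langle\theta,F_i\rangle^2\le\sum_{i'\in A,\ i'\le r}\langle\theta,F_{i'}\rangle^2\qquad\text{for all }\theta\in\mathbb R^m .$$

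Let $r_i$ be the least such level, or $\infty$ if there is none. The sizes are independent of the counts. On $G$, whenever $r_i<\infty$,

$$|\langle\theta,F_i\rangle|\le\frac{2r_i}{\lambda}\,\|T\theta\|\qquad\text{for all }\theta. \tag{7}$$

To bound the sizes, recall that the leverage of a vector $F$ in a finite collection is $\sup_\theta\langle\theta,F\rangle^2/\sum_{F'}\langle\theta,F'\rangle^2$, with $0/0=0$. The leverages sum to the rank of the collection, which is at most $m$. So at most $2m$ of them exceed $1/2$.

Consider the collection formed by $F_i$ and the vectors of the other ambiguous ranks up to $r$. If $i$ is not covered at level $r$, its leverage in this collection exceeds $1/2$. Given the flags, the collection is exchangeable. Its size stochastically dominates $1+\mathrm{Bin}(r-1,\eta)$. Therefore

$$\Pr[r_i>r]\le2m\,\mathbb E\frac1{1+\mathrm{Bin}(r-1,\eta)}\le\frac{2m}{\eta r}.$$

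Now $\min(I,r_i)=1+\sum_{r<I}r\,\mathbf 1[r_i>r]$, where the sum is over powers of two. Hence $\mathbb E\min(I,r_i)\le V$.

**Step 3: few queries are tight.** Let $\theta_l(\alpha)\in\mathbb R^m$ have entries $\alpha_jc_j(x_l)$ in block $l$ and zeros elsewhere. The score of $x_l$ is

$$\sum_j\alpha_jd_j(x_l)+\sum_iz_i\langle\theta_l(\alpha),F_i\rangle .$$

Condition on the list, on the variables in (U), and on the $z_i$ with $i\notin A$. Assume $G$. Put $\xi_i=z_i/N_i$ for $i\in A$, and put $f_l=T\theta_l$. The score becomes $\langle f_l(\alpha),\xi\rangle+b_l(\alpha)$ for fixed linear maps $f_l$ and $b_l$.

By (U), the $\xi_i$ are independent. Each gives mass at most $\kappa+1/N_i\le2\kappa$ to an interval of length $2\kappa$. Let $W_l$ be the image under $T$ of the vectors that vanish on block $l$. Then Lemma C.1 applies.

Its conclusion holds for all $\alpha$, so it holds for the learner's choice. The set of tight indices is independent of $\ell$. Hence

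$$\Pr[G,\ \ell\text{ is tight}]\le\varepsilon+t/n\le2\varepsilon . \tag{8}$$

**Step 4: polling for the remainder.** Choose a linear map $\Pi:\mathbb R^J\to\mathbb R^m$, with values vanishing on block $\ell$, such that $T\Pi\alpha$ is the orthogonal projection of $f_\ell(\alpha)$ onto $W_\ell$. This choice depends only on $(x,R)$.

Put $\theta'(\alpha)=\theta_\ell(\alpha)-\Pi\alpha$, so that $\|T\theta'(\alpha)\|=\rho_\ell(\alpha)$. Let $\Sigma$ be the vector $\sum_iz_iF_i$ with block $\ell$ set to zero. It does not depend on $x$. The score of $x$ is

$$\sum_j\alpha_jd_j(x)+\langle\Pi\alpha,\Sigma\rangle+\sum_iz_i\langle\theta'(\alpha),F_i\rangle . \tag{9}$$

Replace $z_i$ by $\tilde z_i$ in the last sum only. By Eq. (7), Lemma A.2(b) applies with $\beta_i=\langle\theta'(\alpha),F_i\rangle$, $\rho=2\rho_\ell(\alpha)$ and tolerance $\delta/2$. So the probability that $G$ holds and the score changes by more than $\delta\rho_\ell(\alpha)$ is at most $4VH/(Q\delta^2)=\varepsilon$.

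If the change is at most this amount and $\ell$ is not tight, the prediction is unchanged. This includes the case $\rho_\ell(\alpha)=0$, where the change is zero. With Eqs. (6) and (8), the two predictions differ with probability at most $4\varepsilon$.

**Step 5: quantization.** The polled version of Eq. (9) has the form $\langle u,v\rangle$ with

$$v=\alpha\otimes(1,\Sigma,z_1,\dots,z_M).$$

The vector $v$ depends only on $(h,R)$. The coefficients $u$ depend only on $(x,R)$, since $T$, $\Pi$ and the $q_i$ involve no labels.

The coefficients attached to $z_i$ vanish unless rank $i$ is kept. By Lemma A.2(a) and Markov's inequality, $u$ has more than $d$ nonzero entries with probability at most $\varepsilon$. In that event we replace it by zero. Lemma A.1 with $D=J(1+m+M)$ now gives $\mathrm{err}\ge\mathrm{qe}(b)-6\varepsilon$, where $b\le CJ^6\log^8(JM)$. ∎

## Appendix D: Remaining Proofs

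**Proof of Proposition 3.** Let $f_j(x)$ be the one-hot encoding of $\phi_j(x)$, multiplied by $\sqrt{\ln(s+2)}$. The score is $s+1$ times the label sum in the query's cell, plus the label sum over the whole support set. The second term has magnitude at most $s$. So the network follows the majority in each cell whenever there is one.

Selecting the network with the fewest support errors is therefore empirical risk minimization over at most $N=J2^{2^b}$ classifiers. By Hoeffding's maximal inequality, its expected excess error is at most $\sqrt{\ln N/(2s)}$. ∎

**Proof of Eq. (4).** The coordinates of $x$ are independent, so $\sum_k\mathrm I(x_k;\phi(x))\le b\ln2$, where $\mathrm I$ is mutual information. Pinsker's inequality gives

$$\mathbb E\big(\mathbb E[x_k\mid\phi]\big)^2\le2\,\mathrm I(x_k;\phi).$$

The best labelling of the cells for cluster $k$ has error $\frac12-\frac12\mathbb E\big|\mathbb E[x_k\mid\phi]\big|$. Average over $k$ and apply Cauchy–Schwarz. ∎

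**Proof of Eq. (5).** Draw a cell, and draw $x,x'$ independently from it. By Cauchy–Schwarz and the arcsine formula,

$$\Big(\mathbb E\big|\mathbb E[h(x)\mid\phi,h]\big|\Big)^2\le\mathbb E\,h(x)h(x')=\mathbb E\,\frac2\pi\arcsin\frac{\langle x,x'\rangle}K\le\frac{\mathbb E|\langle x,x'\rangle|}{K}.$$

Both marginals are uniform, and $\mathrm I(x;x')\le b\ln2$. For independent uniform points, $\mathbb Ee^{\theta|\langle x,x'\rangle|}\le2e^{\theta^2K/2}$. The Donsker–Varadhan inequality therefore gives $\mathbb E|\langle x,x'\rangle|\le\sqrt{2K(b+1)\ln2}$, which implies Eq. (5). ∎

**Proof of Corollary 4.** For (a) and (b), apply Theorems 1 and 2 with $\varepsilon/2$, and then Eq. (4) or (5).

For (c), suppose group $j$ contains $K_j$ clusters. Given the group, Eq. (4) holds with $K_j$ in place of $K$. Apply Theorem 1 to each group. Since $\sum_j(K_j/K)\sqrt{b/K_j}\le\sqrt{Jb/K}$, we obtain

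$$\mathrm{err}\ge\tfrac12-\sqrt{Jb/K}-\varepsilon/2,\qquad b=C\log^2M\log s.\qquad∎$$

**Proof of Theorem 5.** Put

$$\beta=\min\Big(\frac12,\sqrt{\frac{\ln s}{4K}}\Big),\qquad w(x,a)=\prod_{l\le K}(1+\beta x_la_l).$$

This is a positive multiple of $\exp(\operatorname{artanh}(\beta)\langle x,a\rangle)$, so it is a Matching Network of the stated form. The hypotheses make $\ln M$ and $\beta\ln M$ as large as we wish when $C$ is large.

Fix the cluster $k$ and the query $x$. By symmetry, assume $x_k=1$. Let $\bar y_i$ be the mean label of rank $i$, and define

$$X_i=\prod_{l\ne k}(1+\beta x_la_{il}),\qquad Y_i=(1+\beta a_{ik})\,\bar y_i,\qquad Z=\sum_i\frac{X_iY_i}{i}.$$

All the $X_i$ and $Y_i$ are independent. They satisfy

$$X_i\ge0,\qquad\mathbb EX_i=1,\qquad\mathbb EX_i^2\le e^{\beta^2K}\le s^{1/4},\qquad|Y_i|\le2,\qquad\mathbb EY_i=(1-\eta)\beta\ge\beta/2 .$$

We show that each of the following four steps fails with probability at most $\varepsilon/4$ when $C$ is large.

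1. The sum $\sum_{i>\sqrt M}X_i/i$ has mean at least $\frac12\ln M-1$ and variance at most $2s^{1/4}/\sqrt M\le2$. By Chebyshev's inequality, $\sum_iX_i/i\ge\frac13\ln M$.

2. For $u\ge0$ we have $\sum_i\min(1,u^2/i^2)\le2u$. Hence for $\theta>0$,
$$\Pr\Big[\sum_i\frac{X_i^2}{i^2}>\theta^2\Big]\le\sum_i\mathbb E\min\Big(1,\frac{X_1^2}{\theta^2i^2}\Big)\le\frac2\theta .$$
Take $\theta=8/\varepsilon$.

3. Given values $X_i$ for which steps 1 and 2 succeed, $Z$ has mean at least $\frac16\beta\ln M$ and variance at most $4\theta^2$. By Chebyshev's inequality, $Z>\frac1{12}\beta\ln M$.

4. Given the task, $H/s$ times the score is an average of $s$ independent terms with mean $Z$. Its mean squared deviation from $Z$, averaged over tasks, is at most $H^2(1+\beta^2)^K/s\le H^2s^{-3/4}$. We have $H\le2\ln M$ and $\beta^2\ge1/(4K)$. So the deviation exceeds $\frac1{12}\beta\ln M$ with probability $O(Ks^{-3/4})$, which is at most $\varepsilon/4$ because $s\ge K^C$.

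When all four steps succeed, the score is positive and the prediction is correct. ∎
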